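# One Hidden Dimension Makes Gromov–Wasserstein Transport Dynamic up to a Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Gromov–Wasserstein optimal transport (GW-OT) measures how much pairwise distances must change between two distributions. Its recent dynamic formulation attains the static cost by letting each pair of particles travel on its own, but a population has to move all its pairs at once. We determine the price of this constraint for measures with finite second moments on $\mathbb R^d$, $d\ge2$. For the dynamic fusion of OT and GW-OT with weight $\lambda\ge2$, the least action of a single velocity field exceeds the static cost by a worst-case factor of order $\lambda$. We prove that one hidden coordinate lowers this factor to $O(\log\lambda)$, with no density or nondegeneracy assumption, and that $\log\lambda$ is the exact order when $d\ge3$. For pure GW-OT between measures in the unit ball at static distance at most $\varepsilon\to0$, the worst-case dynamic distance has order $\sqrt\varepsilon$ in $\mathbb R^d$ and, for $d\ge3$, order $\varepsilon\sqrt{\log(1/\varepsilon)}$ in $\mathbb R^{d+1}$. All constants depend only on $d$. The upper bound rests on a new multiscale rigidity inequality, and the logarithm is forced by the fundamental group of $SO(3)$.

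## 1 Introduction

The Benamou–Brenier formula says that an optimal transport (OT) plan can be carried out by one velocity field at no extra cost (Benamou & Brenier, 2000). This is why a static matching of two snapshots can be read as a continuous evolution. For structured data such as tissues, one would like the same guarantee for Gromov–Wasserstein OT (GW-OT) (Mémoli, 2011). If two snapshots can be matched with little distortion, is there a motion between them with little accumulated distortion?

Ying et al. (2026) recently gave a dynamic formulation of quadratic-form OT (QOT), a family containing GW-OT, and proved that it equals the static one. Their equivalence is at the level of travelling pairs: every pair of particles follows its own optimal path. They also observe that a pair needs room to turn, so that the GW cost is recovered in dimension at least two but not on the line.

However, the path of a particle then depends on its partner, whereas the dynamics that is finally learned is a single velocity field. Pair-level equivalence does not say whether any such field has action near the static cost. Nor does it say how much room a whole population needs. Classical arguments give a square-root bound in $\mathbb R^d$ and a linear bound in $\mathbb R^{2d}$.

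We show that almost all the benefit of doubling the dimension comes from the first extra coordinate. Our contributions, for $d\ge2$ and with constants depending only on $d$, are the following.

- We prove that any two measures with finite second moments on $\mathbb R^d$ are joined by a single flow in $\mathbb R^{d+1}$ whose action is $O(\log\lambda)$ times the static cost. Here $\lambda\ge2$ is the weight of the GW term. In $\mathbb R^d$ the worst-case factor has order $\lambda$.
- We prove that $\log\lambda$ is the exact order for $d\ge3$, and obtain the corresponding sharp moduli for pure GW-OT on the unit ball.
- We prove a rigidity inequality for arbitrary couplings with finite second moments. It bounds the local Procrustes errors at all locations and scales simultaneously by the GW distortion.

## 2 Related works

**Dynamic formulations of GW-OT.** The geodesics of Sturm (2023) realize the GW distance, but generally pass through non-Euclidean spaces. Zhang et al. (2024) prove a Benamou–Brenier-like formula for the intrinsic metric of inner-product GW-OT, and note that it need not equal the static distance. Meugang Toukam et al. (2026) study a dynamic OT in which global rigid motions are free. We use the Lagrangian of Ying et al. (2026), and compare its single-flow action with its static cost.

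**Motions in extra dimensions.** The leapfrog lemma moves any configuration in $\mathbb R^d$ to any other through $\mathbb R^{2d}$ with all distances monotone (Alexander, 1985; Bezdek & Connelly, 2002). For monotone motions, $2d$ cannot be lowered (Belk & Connelly, 2007; Cheng et al., 2011). Extra coordinates are also used in neural ODEs (Dupont et al., 2019) and to remove local minima of the squared stress (Criscitiello et al., 2025). The latter work exhibits a point trapped on the wrong side of a nearly flat configuration. Our example in $\mathbb R^d$ uses the same mechanism.

**Geometric rigidity.** Mémoli (2008) gave square-root comparisons between GW-type distances and distances modulo isometries. Linear rigidity estimates hold on regular domains with Lebesgue measure, in both local and nonlocal form (Friesecke et al., 2002; Scott, 2026; Harutyunyan & Mikayelyan, 2026). They approximate a deformation by one isometry. For general measures one isometry is not enough, and we use a tree of them. The stopping-time construction is in the spirit of corona decompositions (David & Semmes, 1991). Our logarithmic example is modelled on the failure of lifting estimates in $H^{1/2}$ (Bourgain et al., 2000).

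## 3 Preliminaries

Throughout, $d\ge2$, and $\mu_0,\mu_1$ are probability measures on $\mathbb R^d$ with finite second moments. We identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}\subset\mathbb R^m$ for $m\ge d$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $d$.

**Static costs.** Write $z=(x_0,x_1)$ and $z'=(y_0,y_1)$ for points of $\mathbb R^{2d}$. For a coupling $\gamma\in\Pi(\mu_0,\mu_1)$, put
$$
W(\gamma)^2=\int|x_1-x_0|^2\,d\gamma,\qquad
\operatorname{dis}(\gamma)^2=\iint\big(|x_1-y_1|-|x_0-y_0|\big)^2\,d\gamma\,d\gamma .
$$
The GW distance is $\mathrm{GW}(\mu_0,\mu_1)=\inf_\gamma\operatorname{dis}(\gamma)$.

**Travelling pairs.** The dynamic fusion of OT and GW-OT (Ying et al., 2026) has the Lagrangian
$$
\mathcal L=\tfrac12|\dot x|^2+\tfrac12|\dot y|^2+\lambda\Big|\frac{d}{dt}|x-y|\Big|^2 .
$$
Let $\mathcal A(z,z')$ be the least action of a pair of paths in $\mathbb R^d$ from $(x_0,y_0)$ to $(x_1,y_1)$. The static cost is $\mathrm{QOT}_S=\inf_\gamma\iint\mathcal A\,d\gamma\,d\gamma$.

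**Flows.** A flow in $\mathbb R^m$ is a narrowly continuous curve of probability measures solving $\partial_t\rho+\nabla\cdot(\rho v)=0$ on $[0,1]$ with finite kinetic energy. Its kinetic and strain energies are
$$
\operatorname{kin}=\int_0^1\!\!\int|v_t|^2d\rho_t\,dt,\qquad
\operatorname{str}=\int_0^1\!\!\iint_{x\ne y}\Big\langle\frac{x-y}{|x-y|},v_t(x)-v_t(y)\Big\rangle^2d\rho_t\,d\rho_t\,dt .
$$
Running three flows one after another at triple speed gives a flow whose energies are three times the sums of theirs.

**Random paths.** For a random absolutely continuous path $X$ with an independent copy $X'$, define
$$
\operatorname{kin}=\mathbb E\int_0^1|\dot X_t|^2dt,\qquad \operatorname{str}=\mathbb E\int_0^1\Big|\frac d{dt}|X_t-X'_t|\Big|^2dt .
$$
If $\operatorname{kin}<\infty$, the flow matching field $v_t(x)=\mathbb E[\dot X_t\mid X_t=x]$ (Lipman et al., 2023) gives a flow with the same time marginals. By independence and Jensen's inequality, neither energy increases.

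Conversely, the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1) says that every flow is the family of marginals of a random path solving $\dot X_t=v_t(X_t)$. That path has the same energies as the flow. We therefore use the two descriptions interchangeably.

## 4 Population form of dynamic QOT

In this section we state the comparison between static costs and single flows. Proofs are in Appendix A.

### 4.1 Static and population form

**Population form.** For $m\ge d$, define
$$
\mathrm F_m(\mu_0,\mu_1)=\inf\{\operatorname{kin}+\lambda\operatorname{str}:\ \text{flows in }\mathbb R^m\text{ from }\mu_0\text{ to }\mu_1\}.
$$
This is the action of $\mathcal L$ when both particles are driven by the same field. The last $m-d$ coordinates are hidden, since they vanish at both observed times. We first record what elementary constructions give. Part (c) is the leapfrog lemma.

**Proposition 4.1.** *Let $\lambda\ge0$.*

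*(a) $\inf_\gamma(W^2+\lambda\operatorname{dis}^2)\le\mathrm{QOT}_S\le\inf_\gamma\big((1+\pi^2)W^2+\lambda\operatorname{dis}^2\big)$. The lower bound also holds for every $\mathrm F_m$.*

*(b) For every coupling $\gamma$, some flow in $\mathbb R^d$ from $\mu_0$ to $\mu_1$ has $\operatorname{kin}\le W^2$ and $\operatorname{str}\le2W^2$.*

*(c) For every coupling $\gamma$, some flow in $\mathbb R^{2d}$ from $\mu_0$ to $\mu_1$ has $\operatorname{kin}\le\frac{\pi^2}4W^2$ and $\operatorname{str}\le\frac{\pi^2}4\operatorname{dis}^2$.*

Our main result replaces the $d$ hidden coordinates in (c) by one.

**Theorem 4.2.** *For every $\lambda\ge2$ and every $\gamma\in\Pi(\mu_0,\mu_1)$,*
$$
\mathrm F_{d+1}(\mu_0,\mu_1)\lesssim W(\gamma)^2+\lambda\log\lambda\,\operatorname{dis}(\gamma)^2 .
$$

### 4.2 Sharpness

Define the dynamic GW distance by
$$
\mathrm D_m(\mu_0,\mu_1)^2=\inf\{\operatorname{str}:\ \text{flows in }\mathbb R^m\text{ from }\mu_0\text{ to an isometric copy of }\mu_1\}.
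$$
Then $\mathrm{GW}\le\mathrm D_m$ by Cauchy–Schwarz in time, and $\lambda\mathrm D_m^2\le\mathrm F_m$.

**Proposition 4.3.** *(a) For $0<\tau\le1/4$, there are measures in the unit ball and a coupling with*
$$
W^2\lesssim\tau,\qquad\operatorname{dis}^2\lesssim\tau^2,\qquad\mathrm D_d^2\gtrsim\tau .
$$

*(b) Let $d\ge3$, let $n$ be a sufficiently large power of two, and let $0<h\le n^{-4}$. There are measures in the ball of radius $2n^2$ and a coupling with*
$$
W^2\lesssim h^2,\qquad\operatorname{dis}^2\lesssim h^4n^{-4},\qquad\mathrm D_{d+1}^2\gtrsim h^4n^{-4}\log n .
$$

In (b), a row of tiny triangles receives one full twist about its axis. In $\mathbb R^{d+1}$ each triangle carries an orientation in $SO(3)$, where a full twist is not contractible. Every motion therefore pays at logarithmically many scales.

Let $\Gamma_{d,m}(\lambda)=\sup_{\mu_0\ne\mu_1}\mathrm F_m/\mathrm{QOT}_S$.

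**Theorem 4.4.** *For $\lambda\ge2$:*

1. *$\Gamma_{d,d}(\lambda)\asymp\lambda$.*
2. *$\Gamma_{d,d+1}(\lambda)\lesssim\log\lambda$, and $\Gamma_{d,d+1}(\lambda)\asymp\log\lambda$ if $d\ge3$.*
3. *$\Gamma_{d,m}(\lambda)\le\pi^2/4$ if $m\ge2d$.*

### 4.3 Pure GW-OT

Let $\omega_m(\varepsilon)$ be the supremum of $\mathrm D_m(\mu_0,\mu_1)$ over measures in the unit ball of $\mathbb R^d$ with $\mathrm{GW}(\mu_0,\mu_1)\le\varepsilon$.

**Theorem 4.5.** *If $\mathrm{GW}(\mu_0,\mu_1)>0$ and $\sigma^2=\operatorname{Var}\mu_0+\operatorname{Var}\mu_1$, then*
$$
\mathrm{GW}\le\mathrm D_{d+1}\lesssim\mathrm{GW}\sqrt{\log(2+\sigma/\mathrm{GW})}.
$$
*For all sufficiently small $\varepsilon$, we have $\omega_d(\varepsilon)\asymp\sqrt\varepsilon$ and $\omega_{d+1}(\varepsilon)\lesssim\varepsilon\sqrt{\log(1/\varepsilon)}$. If $d\ge3$, then $\omega_{d+1}(\varepsilon)\asymp\varepsilon\sqrt{\log(1/\varepsilon)}$.*

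## 5 Hierarchical rigid paths

In this section we construct the flow of Theorem 4.2. We fit isometries to the coupling at many scales, and then execute all of them at the same time. Proofs are again in Appendix A.

### 5.1 Multiscale rigidity

For an isometry $T$ of $\mathbb R^d$, let $u_T(z)=|x_1-Tx_0|$. For a location and scale $\zeta=(c,r)\in\mathbb R^{2d}\times(0,\infty)$, define
$$
N_\zeta(z)=|z-c|^2+r^2,\qquad E_\zeta(T)=\int\frac{u_T^2}{N_\zeta}\,d\gamma,\qquad E_\zeta=\min_TE_\zeta(T).
$$
We call $E_\zeta$ the local Procrustes error.

**Theorem 5.1.** *For every coupling $\gamma$, finitely many $\zeta_i=(c_i,r_i)$, and weights $w_i\ge0$,*
$$
\sum_iw_iE_{\zeta_i}\le10\,d^{3/2}\operatorname{dis}(\gamma)\Big(\sum_{i,j}\frac{w_iw_j}{|c_i-c_j|^2+r_i^2+r_j^2}\Big)^{1/2}.
$$

The constant does not grow with the number of scales. This is what yields the exact power of the logarithm.

### 5.2 A tree of isometries

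Now let $\gamma$ have finite support $\Omega\subset\mathbb R^{2d}$, and set $r_j=8^{-j}r_0$. A *tree of boxes* starts from a root box of level $0$ containing $\Omega$. Each box $P$ of level $j$ is a product of half-open intervals with lengths in $[r_j,3r_j]$, and is partitioned into boxes of level $j+1$. Boxes missing $\Omega$ are discarded.

We write $r_P=r_j$, $P^-$ for the parent of $P$, and $P^+$ for its closed $r_P$-neighbourhood. For $z\ne z'$ in $\Omega$, let $P(z,z')$ be the smallest box containing both. Call the pair *close* if $|z-z'|\le r_{P(z,z')}/\lambda$, and *far* otherwise.

**Proposition 5.2.** *Let $\gamma$ be finitely supported and $\lambda\ge2$. There is a tree of boxes, with isometries $T_P$ and functions $H_P:\Omega\to[0,\infty)$, as follows. Some non-root boxes are marked as switching, and every other non-root box has $T_P=T_{P^-}$.*

*(a) $u_{T_P}^2\le H_P$ and $\int H_{\rm root}\,d\gamma\le2W^2$. On $P^+$ we have $H_P\le H_{P^-}$, and $H_P\le H_{P^-}/4$ if $P$ is switching.*

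*(b) If $z\in\Omega$ lies in finitely many switching boxes, then $u_{T_P}(z)=0$ for all small enough $P\ni z$.*

*(c) Summing over the switching boxes $S$,*
$$
\sum_S\iint_{z\in S,\ |z-z'|>r_S}\frac{H_{S^-}(z)\,u_{T_S}(z')^2}{|z-z'|^2}\,d\gamma\,d\gamma\lesssim\operatorname{dis}^2 .
$$

*(d) With $P=P(z,z')$,*
$$
\iint_{\rm far}\frac{H_P(z)H_P(z')}{|z-z'|^2}\,d\gamma\,d\gamma\lesssim\log\lambda\,\operatorname{dis}^2,\qquad
\iint_{\rm close}\big(H_{\rm root}(z)+H_{\rm root}(z')\big)\,d\gamma\,d\gamma\lesssim\frac{W^2}\lambda .
$$

### 5.3 Conditional path design

**Screw motions.** Extend each isometry $T$ to $\mathbb R^{d+1}$ by $(x,s)\mapsto(Tx,s\det T)$, where $\det T$ is the determinant of the linear part. The extension respects composition and preserves orientation. This is our only use of the hidden coordinate.

For a suitable origin, an orientation-preserving isometry $g$ consists of rotations by angles $\theta\in(0,\pi]$ in orthogonal planes, and a translation orthogonal to these planes. Multiplying the angles and the translation by $t$ gives a one-parameter group $g^t$. Its velocity field $\xi$ is $\pi$-Lipschitz. Since $\theta\le\pi\sin(\theta/2)$, it satisfies
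$$
|\xi(g^tp)|=|\xi(p)|\le\tfrac\pi2|gp-p|,\qquad|g^tp-p|\le|t|\,|\xi(p)|.\tag{1}
$$

**The path.** Let $L=\lceil\log_4\lambda\rceil$. For $z\in\Omega$, let $S_1\supset\dots\supset S_{n(z)}$ be the first $L$ switching boxes containing $z$, or all of them if there are fewer. Put $T_0=T_{\rm root}$, $T_n=T_{S_n}$ and $g_n=T_{n-1}^{-1}T_n$. Fix one screw motion for each switching box, and define
$$
X_t(z)=T_0\,g_1^t\,g_2^t\cdots g_{n(z)}^t\,x_0 .\tag{2}
$$

**Proposition 5.3.** *Let $\gamma$ be finitely supported, $\lambda\ge2$ and $z\sim\gamma$. The random path (2) satisfies*
$$
\mathbb E|X_1-x_1|^2\lesssim W^2/\lambda,\qquad\operatorname{kin}\lesssim W^2,\qquad\operatorname{str}\lesssim\log\lambda\,\operatorname{dis}^2+W^2/\lambda .
$$

Once the tree is given, (2) is a closed-form conditional path for one particle. It can be used in flow matching without simulating an ODE.

## 6 Conclusion and discussion

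For the dynamic fusion of OT and GW-OT, the static cost can underestimate the action of every population flow in $\mathbb R^d$ by a factor of order $\lambda$. One hidden coordinate reduces this to $O(\log\lambda)$, which is optimal for $d\ge3$. These are worst-case statements, and our extremal examples concentrate near lower-dimensional sets.

We do not know whether the logarithm is needed for $d=2$. For $d+2\le m<2d$ we have only the bound $O(\log\lambda)$. The obstruction of Proposition 4.3(b) disappears there, and we conjecture that two hidden coordinates give a bounded factor. We have not optimized the dependence on $d$ or the cost of computing the tree.

## References

- R. Alexander. Lipschitzian mappings and total mean curvature of polyhedral surfaces I. *Trans. Amer. Math. Soc.*, 1985.
- L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.
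- M. Belk, R. Connelly. Making contractions continuous: a problem related to the Kneser–Poulsen conjecture. Preprint, 2007.
- J.-D. Benamou, Y. Brenier. A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numer. Math.*, 2000.
- K. Bezdek, R. Connelly. Pushing disks apart: the Kneser–Poulsen conjecture in the plane. *J. Reine Angew. Math.*, 2002.
- J. Bourgain, H. Brezis, P. Mironescu. Lifting in Sobolev spaces. *J. Anal. Math.*, 2000.
- S. Braunstein, C. Caves. Statistical distance and the geometry of quantum states. *Phys. Rev. Lett.*, 1994.
- H. Cheng, S. P. Tan, Y. Zheng. On continuous expansions of configurations of points in Euclidean space. arXiv:1107.0140, 2011.
- C. Criscitiello, A. McRae, Q. Rebjock, N. Boumal. Sensor network localization has a benign landscape after low-dimensional relaxation. arXiv:2507.15662, 2025.
- G. David, S. Semmes. Singular integrals and rectifiable sets in $\mathbb R^n$. *Astérisque* 193, 1991.
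- E. Dupont, A. Doucet, Y. W. Teh. Augmented neural ODEs. *NeurIPS*, 2019.
- G. Friesecke, R. James, S. Müller. A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. *Comm. Pure Appl. Math.*, 2002.
- D. Harutyunyan, H. Mikayelyan. Nonlocal rigidity estimates in uniform domains. arXiv:2611.08888, 2026.
- Y. Lipman, R. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. *ICLR*, 2023.
- F. Mémoli. Gromov–Hausdorff distances in Euclidean spaces. *CVPR Workshops*, 2008.
- F. Mémoli. Gromov–Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.*, 2011.
- K. Meugang Toukam, M. von Renesse, J. Storn. Dynamical optimal transport with $\mathfrak{so}(d)$-invariance: from theory to computation. arXiv:2607.16782, 2026.
- J. M. Scott. Nonlocal geometric rigidity inequalities and the justification of linearized peridynamics. arXiv:2610.28268, 2026.
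- K.-T. Sturm. The space of spaces: curvature bounds and gradient flows on the space of metric measure spaces. *Mem. Amer. Math. Soc.*, 2023.
- J. Ying, Z. Zeng, P. Zhou, L. Zhang. Dynamic generalized Gromov–Wasserstein optimal transport. arXiv:2609.20008, 2026.
- Z. Zhang, Z. Goldfeld, K. Greenewald, Y. Mroueh, B. Sriperumbudur. Gradient flows and Riemannian structure in the Gromov–Wasserstein geometry. arXiv:2407.11800, 2024.

## A Proofs

The proofs follow the order of the statements. Sections A.6–A.8 use no result of Section 4.

### A.1 Proof of Proposition 4.1

(a) The lower bounds are Cauchy–Schwarz in time. For the upper bound, move the midpoint $c$ of a pair linearly. Move $q=x-y$ in a plane containing $q_0,q_1$, with radius and angle both linear in time. If $\alpha\in[0,\pi]$ is the total angle, then $\alpha\max(|q_0|,|q_1|)\le\pi|q_1-q_0|$. Hence $|\dot q|^2\le(1+\pi^2)|q_1-q_0|^2$. The kinetic part of $\mathcal L$ is $|\dot c|^2+|\dot q|^2/4$, and the claim follows.

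(b) Use straight lines, for which $\operatorname{str}\le\mathbb E|\dot X-\dot X'|^2\le2W^2$.

(c) Use
$$
X_t=\Big(\frac{x_0+x_1}2+\cos(\pi t)\frac{x_0-x_1}2,\ \sin(\pi t)\frac{x_0-x_1}2\Big),
$$
which has speed $\frac\pi2|x_1-x_0|$. With $\theta=\pi t/2$, the distance $R$ between two such paths satisfies $R^2=R_0^2\cos^2\theta+R_1^2\sin^2\theta$. Cauchy–Schwarz gives $(R_0+R_1)\sin\theta\cos\theta\le R$. Therefore $|\dot R|\le\frac\pi2|R_1-R_0|$. ∎

### A.2 Proof of Theorem 4.2

First let $\gamma$ be finitely supported. We concatenate three motions.

The first is the screw motion from $x_0$ to $T_{\rm root}x_0$. It has zero strain, and $\operatorname{kin}\lesssim W^2$ by (1) and Proposition 5.2(a). The second is (2). The third is the straight line from $X_1(z)$ to $x_1$, whose action is at most $(1+2\lambda)\mathbb E|X_1-x_1|^2$. Proposition 5.3 gives the result.

In general, choose finitely supported $\gamma^k\to\gamma$ in the 2-Wasserstein distance, with marginals $\mu_0^k,\mu_1^k$. Then $W(\gamma^k)\to W(\gamma)$ and $\operatorname{dis}(\gamma^k)\to\operatorname{dis}(\gamma)$. Proposition 4.1(b) and concatenation give $\mathrm F_{d+1}(\mu_0,\mu_1)\le3\mathrm F_{d+1}(\mu_0^k,\mu_1^k)+o(1)$. ∎

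### A.3 Proof of Proposition 4.3

A flow may split atoms, so we first reduce to one path per atom. Let $\mu_0$ have finitely many atoms, of masses $m_a$, and represent a flow by a random path. For each atom, independently draw a path $X^a$ conditioned to start there. The expectation of
$$
\sum_{a\ne b}m_am_b\int_0^1\Big|\frac d{dt}|X^a_t-X^b_t|\Big|^2dt\tag{3}
$$
is at most $\operatorname{str}$. Hence some selection has (3) at most $\operatorname{str}$, with every path ending at an atom of the final measure.

**Part (a).** Fix points $p_1,\dots,p_d,a,b$ near the origin with distinct mutual distances. Choose them so that the $p_k$ span an affine hyperplane strictly separating $a$ from $b$. Let $\mu_1$ give mass $\tau$ to each of $a,b$, and mass $(1-2\tau)/d$ to each $p_k$. Obtain $\mu_0$ by replacing $b$ with its mirror image $\bar b$ in the hyperplane. The obvious coupling changes only the distance between the two light atoms. So $W^2\lesssim\tau$ and $\operatorname{dis}^2\lesssim\tau^2$.

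Suppose a flow in $\mathbb R^d$ to an isometric copy of $\mu_1$ has $\operatorname{str}\le c\tau$, with $c$ small. Along the selected paths, every distance except that between $a$ and $\bar b$ changes by $O(\sqrt c)$. Each of these edges must end on the target edge of the same length. Every vertex lies on at least two of them, so $p_k,a,\bar b$ end at the copies of $p_k,a,b$.

The volume of a simplex is a continuous function of its edge lengths. Hence the simplices $(p_1,\dots,p_d,a)$ and $(p_1,\dots,p_d,\bar b)$ never degenerate. Their orientations agree at time $0$ and differ at time $1$, a contradiction.

**Part (b): the example.** For integers $|i|\le n^2$, put
$$
h_i=h\Big(\frac32+\frac i{2n^2}\Big),\qquad\theta_i=2\pi\min\{1,\max\{0,i/n\}\}.
$$
Triangle $i$ has vertices $o_i=ie_1$, $a_i=o_i+h_ie_2$ and $b_i=o_i+2h_ie_3$. Let $\mu_0$ be uniform on these vertices and the anchors $e_4,\dots,e_d$. There are $M\asymp n^2$ atoms. Obtain $\mu_1$ and $\gamma$ by rotating triangle $i$ through $\theta_i$ in the $(e_2,e_3)$-plane.

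Clearly $W^2\lesssim h^2$. Only distances between different triangles $i,j$ change, and only if $i$ or $j$ lies in $(0,n)$. The change is $\lesssim h^2\min(1,|i-j|/n)/|i-j|$. Thus
$$
\operatorname{dis}^2\lesssim\frac{h^4}{M^2}\,n\sum_{\ell\ge1}\frac{\min(1,\ell/n)^2}{\ell^2}\lesssim\frac{h^4}{M^2}.
$$

**Moving frames.** Take a flow in $\mathbb R^{d+1}$ to an isometric copy of $\mu_1$. We may assume $\operatorname{str}\le h^4M^{-2}\log n$. Along the selected paths, every distance then stays within $h^2\sqrt{\log n}=o(h/n^2)$ of its initial value. Here and below, $o(\cdot)$ is uniform as $n\to\infty$.

In particular, the paths end at distinct atoms. The triangles are scalene, have diameter $O(h)$, and lie at distance at least $1$ from all other atoms. Their shortest sides differ by at least $h/(2n^2)$. So each triangle ends on its own copy, vertex by vertex, and the anchors end at anchors.

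Along the paths, set $U_i=(a_i-o_i)/h_i$ and $V_i=(b_i-o_i)/(2h_i)$. Call the $d-2$ vectors from $o_0$ to $o_1$ and to the anchors the axis vectors. We use the identity
$$
2\langle p-q,p'-q'\rangle=|p-q'|^2+|q-p'|^2-|p-p'|^2-|q-q'|^2 .\tag{4}
$$
It shows that, for each $i$, the axis vectors together with $U_i,V_i$ remain orthonormal up to $o(1)$.

The orthogonal complement of the axis vectors is three-dimensional. Identify it with $\mathbb R^3$, isometrically and continuously in $t$. Projection, Gram–Schmidt and the cross product give continuous paths $R_i(t)\in SO(3)$ whose first two columns are $U_i,V_i$ up to $o(1)$. All $R_i(0)$ are equal, and $R_0(1)^{-1}R_i(1)$ is the rotation through $\theta_i$ about the third axis.

Lift the $R_i$ to paths of unit quaternions $q_i$ with a common initial value. For some signs $\sigma_i$,
$$
\langle q_i(1),q_j(1)\rangle=\sigma_i\sigma_j\cos\frac{\theta_i-\theta_j}2 .
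$$
Call $\{i,j\}$ *frustrated* if this number is negative. For such a pair, $\langle q_i,q_j\rangle=0$ at some time. At that time $\operatorname{tr}R_i^{\mathsf T}R_j=4\langle q_i,q_j\rangle^2-1=-1$, so
$$
\langle U_i,U_j\rangle+\langle V_i,V_j\rangle\le o(1).
$$
Initially this sum was $2$. By (4), some distance between the two triangles has changed by $\gtrsim h^2/|i-j|$. Hence (3) gives
$$
\operatorname{str}\gtrsim\frac{h^4}{M^2}\sum_{\rm frustrated}\frac1{(i-j)^2}.
$$

**Counting frustrated pairs.** It remains to show that the last sum is $\gtrsim\log n$ for all signs. For each power of two $\ell\le n/4$, split the integers in $(-n^2,n^2]$ into consecutive blocks of length $\ell$. A pair in adjacent blocks is frustrated exactly when its signs differ. A pair with $i\le0$ and $j>n$ is frustrated exactly when its signs agree.

Suppose that for every such $\ell$, at least $\ell^2/2$ frustrated pairs lie in adjacent blocks. Multiply these counts by $\ell^{-2}$ and sum over $\ell$. The total is $\gtrsim\log n$. A given pair is counted only when $\ell>|i-j|/2$, so it contributes $\lesssim(i-j)^{-2}$. This proves the bound.

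Otherwise, fix an $\ell$ with fewer such pairs, and draw one site uniformly and independently from each block. By a union bound, all drawn signs agree with probability above $1/2$. So for any block in $(-n^2,0]$ and any block in $(n,n^2]$, at least half of the pairs between them are frustrated. The distance $j-i$ varies by a bounded factor over these pairs. The sum is therefore
$$
\gtrsim\sum_{-n^2<i\le0}\ \sum_{n<j\le n^2}(j-i)^{-2}\gtrsim\log n.\qquad∎
$$

### A.4 Proof of Theorem 4.4

The upper bounds follow from Proposition 4.1 and Theorem 4.2.

For the lower bounds, use Proposition 4.1(a) and $\mathrm F_m\ge\lambda\mathrm D_m^2$. Proposition 4.3(a) with $\tau=1/(2\lambda)$ gives $\mathrm{QOT}_S\lesssim1/\lambda$ and $\mathrm F_d\gtrsim1$.

For $d\ge3$ and large $\lambda$, apply Proposition 4.3(b) with $n\le\lambda^{1/12}<2n$ and $h=n^2/\sqrt\lambda\le n^{-4}$. It gives $\mathrm{QOT}_S\lesssim h^2$ and $\mathrm F_{d+1}\gtrsim h^2\log n$. For bounded $\lambda$, Proposition 4.1(a) gives $\Gamma_{d,m}\ge(1+\pi^2)^{-1}$. ∎

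### A.5 Proof of Theorem 4.5

Translate $\mu_1$ so that the means agree. Every coupling then has $W^2\le2\sigma^2$, and Theorem 4.2 gives
$$
\mathrm D_{d+1}^2\lesssim\sigma^2/\lambda+\mathrm{GW}^2\log\lambda .
$$
Take $\lambda=2+\sigma^2/\mathrm{GW}^2$ for the first claim, and $\lambda=\varepsilon^{-2}$ for the upper bound on $\omega_{d+1}$.

For measures in the unit ball, Theorem 5.1 at the single point $\zeta=(0,1)$ gives $\min_T\int u_T^2d\gamma\lesssim\operatorname{dis}(\gamma)$. Proposition 4.1(b), applied after moving $\mu_1$ by $T^{-1}$, gives $\omega_d(\varepsilon)\lesssim\sqrt\varepsilon$. The reverse bound is Proposition 4.3(a), with $\tau$ a small multiple of $\varepsilon$.

Finally, shrink the example of Proposition 4.3(b) by the factor $2n^2$. It then has $\mathrm{GW}\le Ch^2n^{-4}$ for some $C\ge1$, and $\mathrm D_{d+1}\gtrsim h^2n^{-4}\sqrt{\log n}$. Choose $n\le\varepsilon^{-1/12}<2n$ and $h^2=\varepsilon n^4/C\le n^{-8}$. ∎

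### A.6 Proof of Theorem 5.1

Let $J=\operatorname{diag}(-I_d,I_d)$ and
$$
K(z,z')=\langle z-z',J(z-z')\rangle=|x_1-y_1|^2-|x_0-y_0|^2 .
$$
Then
$$
\iint_{z\ne z'}\frac{K^2}{|z-z'|^2}\,d\gamma\,d\gamma\le2\operatorname{dis}^2.\tag{5}
$$
We bound each $E_\zeta$ by the pairing of $K$ with a test kernel, and then show that these kernels are almost orthogonal.

Fix $\zeta$. Let $\nu=\gamma/N_\zeta$, and let $\bar z$ be the barycenter of $\nu$. Let $e_a$ be orthonormal eigenvectors of $\int(z-\bar z)(z-\bar z)^{\mathsf T}d\nu$ spanning its range, with eigenvalues $s_a>0$. Put $\ell_a(z)=\langle e_a,z-\bar z\rangle$. For every affine function $\ell$,
$$
\int\ell_a\,\ell\,d\nu=s_a\langle e_a,\nabla\ell\rangle.\tag{6}
$$
Define
$$
J_{ab}=\langle e_a,Je_b\rangle,\qquad\chi=\sum_{a,b}\frac{s_as_b}{s_a+s_b}J_{ab}^2 .
$$

**Step 1: $E_\zeta\le5\chi$.** The quantity $\chi$ has the form of the Bures metric tensor (Braunstein & Caves, 1994). We give a direct proof of the comparison.

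For $k=0,1$, define $A_k:\mathbb R^d\to L^2(\nu)$ by $A_kp=\langle p,x_k-\bar x_k\rangle$. Then $E_\zeta=\min_{Q\in O(d)}\|A_1-A_0Q\|^2$, in the Hilbert–Schmidt norm. Put
$$
G=A_0A_0^*+A_1A_1^*,\qquad\Delta=A_1A_1^*-A_0A_0^* .
$$
We work on the range of $G$, with orthonormal basis $\ell_a/\sqrt{s_a}$. In this basis $G=\operatorname{diag}(s_a)$ and $\Delta_{ab}=\sqrt{s_as_b}\,J_{ab}$.

Replacing $A_0$ by $A_0Q$ changes neither operator. By polar decomposition, we may therefore assume that $A_0^*A_1$ is symmetric and positive semidefinite. Set $U=A_1+A_0$ and $V=A_1-A_0$. Then $U^*V$ is symmetric and $V^*V\le U^*U$.

So $M_0=VU^\dagger$, with $U^\dagger$ the pseudoinverse, is a contraction satisfying $M_0U=V$. If $\Pi$ is the projection onto the range of $U$, then $\Pi M_0$ is symmetric. Hence $M=M_0+M_0^*(I-\Pi)$ is symmetric, has operator norm at most $2$, and satisfies $MU=V$.

Since $\Delta=(UV^*+VU^*)/2$ and $G=(UU^*+VV^*)/2$, we get $\operatorname{tr}\Delta M=\|V\|^2$ and $\operatorname{tr}GM^2\le\frac52\|V\|^2$. By Cauchy–Schwarz,
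$$
\|V\|^4\le\chi\sum_{a,b}(s_a+s_b)M_{ab}^2=2\chi\operatorname{tr}GM^2\le5\chi\|V\|^2 .
$$
Thus $E_\zeta\le\|V\|^2\le5\chi$.

**Step 2: test kernels.** Put $f_a=\ell_a/N_\zeta$ and
$$
\Psi_\zeta(z,z')=-\sum_{a,b}\frac{J_{ab}}{s_a+s_b}f_a(z)f_b(z').
$$
Up to terms depending on only one variable, $K$ equals $-2\langle z-\bar z,J(z'-\bar z)\rangle$. So (6) gives $\iint Kf_a(z)f_b(z')\,d\gamma\,d\gamma=-2s_as_bJ_{ab}$. Therefore
$$
E_\zeta\le5\chi=\frac52\iint K\,\Psi_\zeta\,d\gamma\,d\gamma.\tag{7}
$$

**Step 3: almost orthogonality.** Mark the objects belonging to a second point $\tilde\zeta=(\tilde c,\tilde r)$ with tildes. Write $N=N_\zeta$ and $k=(|c-\tilde c|^2+r^2+\tilde r^2)^{-1}$. Apply Ptolemy's inequalities to the four points $(z,0,0)$, $(z',0,0)$, $(c,r,0)$, $(\tilde c,0,\tilde r)$. They say that
$$
|z-z'|/\sqrt k,\qquad\sqrt{N(z)\tilde N(z')},\qquad\sqrt{\tilde N(z)N(z')}
$$
satisfy all three triangle inequalities. Hence, for some $\vartheta(z,z')\in[-1,1]$,
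$$
\frac{|z-z'|^2}k=N(z)\tilde N(z')+\tilde N(z)N(z')+2\vartheta\sqrt{(N\tilde N)(z)\,(N\tilde N)(z')} .
$$
By (6) and Cauchy–Schwarz,
$$
\Big|\int Nf_a\tilde f_p\,d\gamma\Big|\le\tilde s_p,\qquad
\Big|\int\tilde Nf_a\tilde f_p\,d\gamma\Big|\le s_a,\qquad
\int\sqrt{N\tilde N}\,|f_a\tilde f_p|\,d\gamma\le\sqrt{s_a\tilde s_p}.
$$
It follows that
$$
\begin{aligned}
\Big|\iint|z-z'|^2(f_a\tilde f_p)(z)(f_b\tilde f_q)(z')\,d\gamma\,d\gamma\Big|
&\le k\big(\tilde s_ps_b+s_a\tilde s_q+2\sqrt{s_a\tilde s_ps_b\tilde s_q}\big)\\
&\le k(s_a+s_b)(\tilde s_p+\tilde s_q).
\end{aligned}
$$
Since $\sum_{a,b}|J_{ab}|\le(2d)^{3/2}$, we conclude that
$$
\Big|\iint|z-z'|^2\,\Psi_\zeta\Psi_{\tilde\zeta}\,d\gamma\,d\gamma\Big|\le(2d)^3k.\tag{8}
$$

Sum (7) with weights $w_i$, and apply Cauchy–Schwarz to $K/|z-z'|$ and $|z-z'|\sum_iw_i\Psi_{\zeta_i}$. By (5) and (8), the resulting constant is $\frac52\sqrt2\,(2d)^{3/2}=10d^{3/2}$. ∎

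### A.7 Proof of Proposition 5.2

Integrals are against $\gamma$ unless indicated, and balls are closed. For a ball $B$, $aB$ denotes its concentric dilation by $a$. Put $\kappa=3+3\sqrt{2d}$. For $k\le j$ we use the elementary bounds
$$
\sum_{i\le j}\frac{\mathbf 1_{B(c,2\kappa r_i)}}{r_i^2}\lesssim\frac1{N_{c,r_j}}\lesssim\frac1{N_{c,r_k}}+\sum_{k<i\le j}\frac{\mathbf 1_{B(c,r_i)}}{r_i^2}.\tag{9}
$$

**Step 1: a majorant for all possible switches.** A ball $B=B(c,r_j)$ with $c\in\Omega$ has level $j(B)=j$. Call it *improvable* for $T$ if some isometry $T'$ satisfies
$$
E_{c,r_j}(T')\le2E_{c,r_j}\qquad\text{and}\qquad\int_{2\kappa B}u_{T'}^2<\frac18\int_Bu_T^2.\tag{10}
$$

A *state* is a pair $s=(T,k)$ of an isometry and a level. Scan the improvable balls for $T$ of levels $k+1,k+2,\dots$ in order, and keep each one that is disjoint from those already kept. This gives a disjoint family $\mathcal V_s$. Every improvable ball of level above $k$ meets a member of $\mathcal V_s$ that is at least as large. For $B\in\mathcal V_s$, fix a witness $T_B$ in (10) and put $s_B=(T_B,j(B))$.

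For $j\ge k$, define $H_{s,j}$ as the increasing limit of the iterates, started from zero, of
$$
H_{s,j}=u_T^2+4\sum_{B\in\mathcal V_s,\ j(B)>j}\mathbf 1_{\kappa B}\,H_{s_B,j(B)}.\tag{11}
$$
We claim that for every $c$,
$$
\int_{B(c,\kappa r_j)}H_{s,j}\le2\int_{B(c,2\kappa r_j)}u_T^2.\tag{12}
$$
Argue by induction on the iterates. A ball $B$ that contributes to the left side is contained in $B(c,2\kappa r_j)$. By induction and (10), it contributes at most $8\int_{2\kappa B}u_{T_B}^2\le\int_Bu_T^2$. These balls are disjoint, which proves (12).

The functions $H_{s,j}$ do not depend on any choice of boxes. We can therefore use them to choose the boxes.

**Step 2: the tree.** Take as root a cube of side $r_0$ containing $\Omega$. Give it the state $(T_{\rm root},0)$, where $T_{\rm root}$ minimizes $\int u_T^2$. For a box $P$ of level $j$ with state $s=(T,k)$, put
$$
T_P=T,\qquad H_P=H_{s,j},\qquad\alpha_P=\int_PH_P .
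$$
Let $\Theta$ be the measure $(H_{\rm root}(z)+H_{\rm root}(z'))\,\gamma\otimes\gamma$. Let $\mathcal C_P$ be the set of pairs in $P\times P$ at distance at most $r_P/\lambda$.

Divide each side of $P$ into at most twelve equal parts with length in $[2r_{j+1},\frac52r_{j+1}]$. Move each interior division point by at most $r_{j+1}/4$, so that the corresponding coordinate hyperplane $Z$ satisfies
$$
\int_{P\cap\{\operatorname{dist}(\cdot,Z)\le\ell\}}H_P\lesssim\frac{\ell}{r_P}\alpha_P\quad\text{for all }\ell>0,\tag{13}
$$
$$
\Theta\{(z,z')\in\mathcal C_P:\ Z\text{ separates }z,z'\}\lesssim\int_{\mathcal C_P}\frac{|z-z'|}{r_P}\,d\Theta.\tag{14}
$$
With large enough constants, each condition excludes at most a third of the available positions. For (13), this is the weak-type Hardy–Littlewood inequality for the projection of $\mathbf 1_PH_P\gamma$ onto a coordinate axis. For (14), it is Markov's inequality for a uniformly random position. These hyperplanes cut $P$ into its children.

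If a child meets $2B$ for some $B\in\mathcal V_s$ of level $j+1$, mark it as switching and give it the state $s_B$ for one such $B$. Otherwise it keeps the state $s$. In the first case, its $r_{j+1}$-neighbourhood lies in $\kappa B$. Part (a) now follows from (11) and (12).

**Step 3: every $T_P$ is nearly optimal.** We show that
$$
E_{c,r_P}(T_P)\lesssim E_{c,r_P}\qquad\text{for all }c\in P\cap\Omega.\tag{15}
$$
Let $P$ have level $j$ and state $s=(T,k)$. Write $E_i=E_{c,r_i}$, which is nondecreasing in $i$.

First, $E_{c,r_k}(T)\lesssim E_k$. For $k=0$, this holds because $N_{c,r_0}\asymp r_0^2$ on $\Omega$. For $k>0$, it follows from (10), since $c$ is within $\kappa r_k$ of the centre of the ball that caused the switch.

Next, no ball $B(c,r_i)$ with $k<i\le j$ is improvable for $T$. Otherwise $c\in2B$ for some $B\in\mathcal V_s$ with $k<j(B)\le i$, and the box of level $j(B)$ containing $c$ would have switched.

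Group the levels $i\in(k,j]$ by the dyadic interval containing $E_i$. If one $E_i$ vanishes then all do, and we use a single group. Let $l$ be the last level of a group, and let $T'$ attain $E_l$. For every $i$ in the group, $E_{c,r_i}(T')\le E_l\le2E_i$. So the second condition in (10) must fail, and (9) gives
$$
\sum_{i\in\text{group}}\frac1{r_i^2}\int_{B(c,r_i)}u_T^2\le8\sum_{i\le l}\frac1{r_i^2}\int_{B(c,2\kappa r_i)}u_{T'}^2\lesssim E_l .
$$
The sum of $E_l$ over the groups is $\lesssim E_j$. The second bound in (9) now proves (15).

For (b), take $c=z$ in (15) to get $\gamma(\{z\})u_{T_P}(z)^2\lesssim r_P^2E_{z,r_P}$. Testing with an isometry that sends $x_0$ to $x_1$ shows that $E_{z,r}$ stays bounded as $r\to0$, because $\Omega$ is finite. Since $T_P$ is eventually constant, (b) follows.

**Step 4: summing over the tree.** Fix $c_P\in P\cap\Omega$ and put $E_P=E_{c_P,r_P}$. We prove
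$$
\sum_P\frac{\alpha_P^2}{r_P^2}+\sum_{S\text{ switching}}E_{S^-}\int_SH_{S^-}\lesssim\operatorname{dis}^2.\tag{16}
$$
It is enough to prove this uniformly for the tree truncated at a finite depth. In that tree, let
$$
w_P=\alpha_P-\sum_{P'\text{ non-switching child of }P}\alpha_{P'} .
$$
By (a), $w_P\ge\sum_S\int_SH_P\ge0$, where $S$ ranges over the switching children of $P$. Write $\mathcal S=\sum_P\alpha_P^2/r_P^2$ and $\mathcal E=\sum_Pw_PE_P$. The second sum in (16) is at most $\mathcal E$.

Write $P\preceq Q$ if $P=Q$, or if $P$ descends from $Q$ without a switch. Telescoping gives $\alpha_Q=\sum_{P\preceq Q}w_P$. For $P\preceq Q$, (12) gives $\alpha_Q\le2\int_{B(c_P,2\kappa r_Q)}u_{T_P}^2$. By (9) and (15),
$$
\mathcal S=\sum_Pw_P\sum_{Q\succeq P}\frac{\alpha_Q}{r_Q^2}\lesssim\mathcal E.\tag{17}
$$

Let $M_Q$ be the sum of $w_P$ over $Q$ and all its descendants. Then $M_Q\le2\alpha_Q$, by induction from the leaves. Indeed, summing over children and using (a),
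$$
M_Q\le\alpha_Q+\sum_{\text{non-switching}}\alpha_{P'}+2\sum_{\text{switching}}\alpha_{P'}\le2\alpha_Q .
$$

Given boxes $P,\tilde P$, let $i$ be the largest level, not exceeding either of theirs, at which their ancestors are within distance $r_i$. Either one of the two boxes has level $i$, or $|c_P-c_{\tilde P}|>r_i/8$. Each box of level $i$ is within distance $r_i$ of boundedly many boxes of that level. Hence
$$
\sum_{P,\tilde P}\frac{w_Pw_{\tilde P}}{|c_P-c_{\tilde P}|^2+r_P^2+r_{\tilde P}^2}\lesssim\sum_Q\frac{M_Q^2}{r_Q^2}\lesssim\mathcal S .
$$
Theorem 5.1 gives $\mathcal E\lesssim\operatorname{dis}\cdot\mathcal S^{1/2}$. Together with (17), this yields $\mathcal S\lesssim\mathcal E\lesssim\operatorname{dis}^2$, and so (16).

**Step 5: parts (c) and (d).** For $z\in S\cap\Omega$, the integral over $z'$ of $u_{T_S}(z')^2/|z-z'|^2$ in (c) is at most $2E_{z,r_S}(T_S)$. By (15) and comparability of the kernels, this is $\lesssim E_{S^-}$. So (c) follows from (16).

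A pair with $P(z,z')=P$ is separated by one of the boundedly many hyperplanes cutting $P$. If $|z-z'|\le\ell$, both points lie within $\ell$ of that hyperplane. By (13), such pairs with $\ell/2<|z-z'|\le\ell$ contribute $\lesssim\alpha_P^2/r_P^2$ to the first integral in (d). For each $P$, far pairs involve $\lesssim\log\lambda$ dyadic values of $\ell$. Summing with (16) gives the first bound.

For the second, (14) gives
$$
\Theta(\text{close pairs})\lesssim\int\sum_{j:\,r_j\ge\lambda|z-z'|}\frac{|z-z'|}{r_j}\,d\Theta\lesssim\frac{W^2}\lambda.\qquad∎
$$

### A.8 Proof of Proposition 5.3

**Step 1: one particle.** Let $e(z)=|X_1(z)-x_1|=u_{T_{n(z)}}(z)$. If $n(z)<L$, then $e(z)=0$ by Proposition 5.2(b). Otherwise $e^2\le4^{-L}H_{\rm root}$ by Proposition 5.2(a). This gives the endpoint bound.

Put $G_n=H_{S_n^-}(z)^{1/2}$, so that $G_{n+1}\le G_n/2$. Let $\xi_n$ be the velocity field of $g_n^t$. By (1), for every $z'=(y_0,y_1)\in\Omega$,
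$$
|\xi_n(y_0)|\le\tfrac\pi2\big(u_{T_n}(z')+u_{T_{n-1}}(z')\big).\tag{18}
$$
In particular $|\xi_n(x_0)|\lesssim G_n$. Any isometries satisfy
$$
|h_1\cdots h_kp-p|\le\sum_j|h_jp-p|.\tag{19}
$$
Since $\xi_n$ is $\pi$-Lipschitz, we get for $|t|\le2$
$$
\big|\xi_n(g_{n+1}^t\cdots g_{n(z)}^tx_0)\big|\lesssim\sum_{k\ge n}G_k\lesssim G_n.\tag{20}
$$
Summing over $n$ gives $|\dot X_t(z)|^2\lesssim H_{\rm root}(z)$. Hence $\operatorname{kin}\lesssim W^2$.

**Step 2: two particles.** Fix $z\ne z'$, and mark the objects belonging to $z'$ with primes. Let $P=P(z,z')$, $G=H_P^{1/2}$ and $R(t)=|X_t(z)-X_t(z')|$.

The factors in (2) whose switching boxes contain $P$ are shared, and do not affect $R$. Let $i$ be the first remaining index. Then $G_n\le2^{i-n}G(z)$ and $G_n'\le2^{i-n}G(z')$ for $n\ge i$. By (20),
$$
|\dot R|\lesssim G(z)+G(z').\tag{21}
$$

For a finer bound, we differentiate $\varphi=R^2$ twice. Write
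$$
\varphi(t)=|x_0-h_1^t\cdots h_M^ty_0|^2,\qquad(h_1^t,\dots,h_M^t)=\big(g_{n(z)}^{-t},\dots,g_i^{-t},(g_i')^t,\dots,(g'_{n(z')})^t\big).
$$
Let $\eta_j$ be the velocity field of $h_j^t$. Put $p_j=(h_1^t\cdots h_{j-1}^t)^{-1}x_0$ and $q_l=h_{l+1}^t\cdots h_M^ty_0$. Then
$$
|\varphi''|\le4\sum_{j\le l}|\eta_j(p_j)|\,|\eta_l(q_l)|.\tag{22}
$$
To see this, give each factor its own time variable. For $j<l$, move the first $j$ factors to the side of $x_0$. Then $\varphi$ is the squared distance between two points. The first depends on $t_j$ but not on $t_l$, and has speed $|\eta_j(p_j)|$. The second depends on $t_l$ but not on $t_j$, and has speed $|\eta_l(q_l)|$. The mixed derivative is at most twice the product of these speeds. For $j=l$, split $h_j^{t'+t''}=h_j^{t'}h_j^{t''}$ and argue in the same way.

We estimate (22) for $|t|\le2$. By (20), the terms in which $h_j$ belongs to $z$ and $h_l$ to $z'$ sum to $\lesssim G(z)G(z')$.

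Suppose next that both belong to $z$, with $h_l^t=g_k^{-t}$. Then (20) gives $\sum_{j\le l}|\eta_j(p_j)|\lesssim G_k$. By (18), (19) and $T_{i-1}=T_P$,
$$
|\eta_l(q_l)|\le|\xi_k(y_0)|+\pi|q_l-y_0|\lesssim G(z')+\sum_{n=i}^ku_{T_n}(z').
$$
Summing over $k$, these terms contribute $\lesssim G(z)G(z')+\sum_{n\ge i}G_nu_{T_n}(z')$. If $|z-z'|\le r_{S_n}$, then $z'\in S_n^+$, and Proposition 5.2(a) gives $u_{T_n}(z')\le G(z')$. The case where both factors belong to $z'$ is symmetric.

Thus $\Lambda=\sup_{|t|\le2}|\varphi''|$ satisfies
$$
\Lambda\lesssim G(z)G(z')+\beta(z,z')+\beta(z',z),\qquad
\beta(z,z')=\sum_{n\le n(z)}G_n\,u_{T_n}(z')\,\mathbf 1_{|z-z'|>r_{S_n}}.\tag{23}
$$

**Step 3: from squared distances to distances.** Put $\delta=|z-z'|$ and
$$
a=\big||x_1-y_1|-|x_0-y_0|\big|+e(z)+e(z').
$$
Then $|R(1)-R(0)|\le a$ and $\delta/\sqrt2-a\le R(0)\le\delta$. We claim that, almost everywhere on $[0,1]$,
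$$
|\dot R|\lesssim a+\Lambda/\delta.\tag{24}
$$

Suppose first that $a\le\delta/10$ and $\Lambda\le\delta^2$. Then $R(0),R(1)\ge\delta/2$, so $\varphi\ge\delta^2/4-\Lambda/8\ge\delta^2/8$ on $[0,1]$. Also $|\varphi'|\le|\varphi(1)-\varphi(0)|+\Lambda\lesssim a\delta+\Lambda$. This gives (24).

Otherwise $\delta\lesssim a+\Lambda/\delta$. For $t\in[0,1]$ and $|s|\le1$,
$$
0\le\varphi(t+s)\le\varphi(t)+s\varphi'(t)+\Lambda s^2/2 .
$$
Where $R>0$, choosing $|s|=\min(1,R/\sqrt\Lambda)$ gives $|\dot R|\lesssim R+\sqrt\Lambda$. Where $R=0$, we have $\dot R=0$ almost everywhere. Since $R\lesssim\delta+a+\sqrt\Lambda$ on $[0,1]$ and $\sqrt\Lambda\le\delta+\Lambda/\delta$, (24) follows again.

**Step 4: integration.** Use (21) and $G^2\le H_{\rm root}$ on close pairs. By Proposition 5.2(d), they contribute $\lesssim W^2/\lambda$ to the strain.

On far pairs use (23) and (24). The term $a^2$ contributes $\lesssim\operatorname{dis}^2+W^2/\lambda$. The term $G(z)^2G(z')^2/\delta^2$ contributes $\lesssim\log\lambda\,\operatorname{dis}^2$, by Proposition 5.2(d). Finally, $\beta$ has at most $L$ summands, so Cauchy–Schwarz and Proposition 5.2(c) give
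$$
\iint_{z\ne z'}\frac{\beta(z,z')^2}{|z-z'|^2}\,d\gamma\,d\gamma\lesssim L\operatorname{dis}^2 .
$$
Adding these bounds gives $\operatorname{str}\lesssim\log\lambda\,\operatorname{dis}^2+W^2/\lambda$. ∎
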